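# The trade-off between trees and random directions in boosting with functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study ensembles of $T$ functional trees in which each tree takes its projection directions from its own pool of $P$ uniformly drawn candidates, as in the Type B trees of Ju and Salibián-Barrera. We assume that the number $s$ of basis functions is fixed and that the basis scores have an exponentially decaying density. The regression function is a finite sum of multi-index trees of the scores, with a jump where the density is bounded below.

For trees with bounded depth, bounded leaf values and at most $K$ directions on each path, we give an explicit lower bound on the excess risk in terms of $T$, $P$ and $K$. If the depth is at least $2K$, a rescaled population boosting algorithm with exact tree search attains it, up to logarithmic factors and a term of order $1/T$. Up to logarithms, the best rate with a fixed pool size is $T^{-1/(s-1)}$ at every depth of at least two. For $s\ge5$ and sufficiently deep trees, the best rate obtainable from a total of $B=TP$ directions is $B^{-1/D}$, where $D$ is within $1/2$ of $\sqrt{2s}-1$. For the original squared-loss population algorithm, whose leaves need not be bounded, the lower bound holds for the risk averaged over iterations, up to a further logarithm.

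## 1 Introduction

Many methods for regression with a functional covariate $X$ and a scalar response $Y$ summarize each curve by a few indices $\langle X,\beta\rangle$. Examples include sums of single-index terms (Chen et al., 2011; Ferraty et al., 2013) and the method of Ju and Salibián-Barrera (2021), which applies gradient boosting (Friedman, 2001) to trees that split on several indices.

That method expands the directions in $s$ basis functions and offers two base learners. Type A trees optimize their directions numerically. Type B trees, which are much cheaper, choose each split from a pool of $P$ random directions that is replaced at every iteration. Following Zhang and Yu (2005), the authors state that the loss converges to its infimum, but give no rate. In this article we ask what rate the random pools allow.

Trees with random oblique splits go back at least to Breiman (2001), and several upper bounds are known for greedy methods with a random or inexact search. Cattaneo et al. (2024) obtain rates for oblique trees whose splits are close to optimal. Lu and Mazumder (2020) bound the training loss of boosting over random subsets of a finite dictionary. Xu and Xu (2024) give dictionary sizes that suffice to preserve the rate of the orthogonal greedy algorithm.

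Lower bounds are available for linear combinations of fixed or random features (Barron, 1993; Yehudai and Shamir, 2019; Ghorbani et al., 2021; Hsu et al., 2021), and for sums of multi-index terms over Sobolev classes (Geuchen et al., 2024). These arguments need each term to range over a small space, or to depend on fewer than $s$ indices. Type B trees need not satisfy either requirement. Their thresholds are free, and trees of depth $s$ on a single pool already span a dense subspace of the functions of the scores.

We find that a tree can combine several imperfect directions to imitate a good one, and we determine how much this gains. Under the conditions of Section 2, and once $T$ is large relative to $P$, the best excess risk of sufficiently deep trees with bounded leaves and $K\le s-1$ directions per path is
$$(TP^K)^{-1/(s-1)},$$
up to logarithmic factors. A pool of $P$ directions is then worth $P^K$ single directions. For smaller $T$ there are intermediate regimes. The most economical use of a given number of directions occurs at the boundary between two regimes, where the effective dimension falls from $s-1$ to about $\sqrt{2s}$.

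Our lower bound uses the classical expansion of the Fourier transform of a polyhedron over chains of faces (Brandolini et al., 1997; Diaz et al., 2016). Brandolini et al. bound its spherical average for one polyhedron, whereas we need its expected maximum over all the leaves that a pool can produce. Our upper bound uses the sampling argument for relaxed greedy algorithms, due to Maurey, Jones (1992) and Barron (1993); see also Barron et al. (2008) and, for random subspaces, Griebel and Oswald (2018). The new ingredient there is a random tree whose mean is close to the target and whose variance matches the lower bound.

Section 2 describes the setting and states the two bounds. Section 3 draws the consequences for the pool size, and Section 4 discusses what remains open. Proofs are given in the Appendices.

## 2 Methodology

Let $\psi_1,\dots,\psi_s$, with $s\ge2$, be orthonormal functions, and let $Z=(\langle X,\psi_1\rangle,\dots,\langle X,\psi_s\rangle)$. An index with direction in their span has the form $\theta\cdot Z$.

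We assume that $EY^2<\infty$ and that $F=E(Y\mid X)$ is a finite sum of decision trees on such indices. Any fitted Type A ensemble is a function of this form. We view $F$ as a function on $\mathbb R^s$ and write $\|G\|^2=E\,G(Z)^2$, so that the excess risk of $G$ under the squared loss is $\|F-G\|^2$.

**Condition 1.** $Z$ has a density $p$ with $p(z)\le C e^{-c|z|}$ for some $c,C>0$.

**Condition 2.** There is an open ball on which $p$ is bounded away from zero and $F$ is not almost everywhere constant.

Both conditions hold if the scores are non-degenerate Gaussian and $F(Z)$ is not almost surely constant. Condition 1 implies that the variables $\theta\cdot Z$, $|\theta|=1$, have uniformly bounded densities.

### 2.1 Trees on random pools

For $t=1,\dots,T$, the $t$-th pool consists of $P\ge s$ directions. We take all directions to be independent and uniform on the unit sphere. Their signs do not affect the trees.

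Fix a depth $d$ and an integer $1\le K\le s-1$. Let $\mathcal H_t$ be the class of trees of depth at most $d$ that split on directions from the $t$-th pool, with at most $K$ distinct directions on each path from the root to a leaf. When $K=s-1$ we drop this last restriction. Every Type B tree of depth $d$ then belongs to $\mathcal H_t$ with $K=\min(d,s-1)$.

Write $[x]=\max(1,|x|)$ and $j\wedge K=\min(j,K)$, and define
$$
\phi_j=P^{-\left(\frac1{s-1}+\frac1{s-2}+\dots+\frac1{s-j}\right)},\qquad 
N(R)=\prod_{j=1}^{s-1}[R\,\phi_{j\wedge K}]. \tag{1}
$$
Let $R_T$ be the largest solution of $N(R)=T$. Our rate is
$$
\varepsilon=\varepsilon(T,P,K)=1/R_T. \tag{2}
$$
If $T\ge N(1/\phi_K)$, then $\varepsilon=(TP^K)^{-1/(s-1)}$.

To interpret (1), suppose that $F$ has a split in direction $\beta$. The closest member of a pool is typically at distance $\phi_1$ from $\beta$. After $j$ greedy choices, the span of the chosen members is at distance $\phi_j$. A staircase in these directions follows the split to accuracy $1/R$ if it has about $R\phi_1$ steps along the second direction, $R\phi_2$ along the third, and so on. Accuracies finer than $\phi_K$ are obtained by waiting for unusually good pools.

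Below, $L=\log(3TP)$. The positive constants $c$ and $C$ may depend on $s$, $d$, $F$, the law of $Z$, and the parameters $M$ and $\eta$ of Theorem 1. They never depend on $T$ or $P$.

### 2.2 The lower bound

The population version of the original algorithm with the squared loss starts from $G_0=EY$. At step $t$ it selects a tree in $\mathcal H_t$, multiplies it by the step size found by exact line search and by a shrinkage parameter $\gamma\in(0,1]$, and adds the result to $G_{t-1}$. The selection rule is arbitrary, so CART is included.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold, and let $M>0$ and $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$ over the pools.*

*(a) Every ensemble $G=a+h_1+\dots+h_T$, with $a\in\mathbb R$, $h_t\in\mathcal H_t$ and $|h_t|\le M$, satisfies*
$$\|F-G\|^2\ge c\,L^{-K}\varepsilon .$$

*(b) Every run of the population algorithm, with no bound on its leaf values, satisfies*
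$$\frac1T\sum_{t=0}^{T-1}\|F-G_t\|^2\ge c\,L^{-K-1}\varepsilon .$$

Part (a) holds for all such ensembles simultaneously. It therefore applies for any sample size, training loss or refitting of the leaves, provided that the final leaf values are bounded by $M$. The proof does not use independence between different pools.

### 2.3 An algorithm that attains the bound

Let $T\ge2$, $\alpha=(\log T)/T$ and $G_0=0$, and define
$$
G_t=(1-\alpha)G_{t-1}+h_t,\qquad 
h_t\in\operatorname*{argmin}_{h\in\mathcal H_t,\ |h|\le1}E\{Y-(1-\alpha)G_{t-1}(Z)-h(Z)\}^2. \tag{3}
$$
The minimum is attained by compactness, allowing infinite thresholds, and we take a measurable minimizer. The final fit is an ensemble of the form in Theorem 1(a), with $M=1$.

**Theorem 2.** *Suppose that Condition 1 holds and $d\ge2K$. Then algorithm (3) satisfies*
$$E\|F-G_T\|^2\le C L^{C}\Big(\varepsilon+\frac1T\Big),$$
*where the expectation is over the pools.*

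Hence the two theorems agree up to logarithmic factors whenever $d\ge2K$ and $\varepsilon\ge1/T$. The depth and the number of indices of $F$ affect only the constants and the logarithms.

## 3 Choosing the pool size

We now consider Type B trees with no restriction on their paths, so that Theorem 1 applies with $K=s-1$. The output of (3) is a Type B ensemble for any value of $K$.

### 3.1 Pools of fixed size

For fixed $P$, the rate (2) is of order $T^{-1/(s-1)}$ for every $K$. Applying Theorem 2 with $K=1$ gives the following.

**Corollary 1.** *Suppose that Conditions 1 and 2 hold, and fix $P$, $d\ge2$ and $M\ge1$. Up to logarithmic factors, the smallest excess risk of a Type B ensemble with leaves bounded by $M$ is of order $T^{-1/(s-1)}$ in probability.*

A finite Type A ensemble with enough indices and depth represents $F$ exactly. For Type B ensembles with bounded leaves and a fixed pool size, no fixed depth improves the exponent $1/(s-1)$, even when $F$ is a single stump.

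### 3.2 A budget of directions

Suppose instead that a total of $B$ directions may be drawn, so that $TP\le B$. Let $D$ be the positive solution of
$$
\sum_{j=1}^{s-1}\frac{(D-j+1)_+}{s-j}=1, \tag{4}
$$
and let $k=\lceil D\rceil$.

**Corollary 2.** *Suppose that Conditions 1 and 2 hold and $s\ge5$. Then*
$$\sqrt{2s}-\tfrac32\le D\le\sqrt{2s}-\tfrac12,$$
*and the following statements hold up to constants and powers of $\log B$.*

*(a) For any fixed depth and any $T,P$ with $TP\le B$, both lower bounds in Theorem 1 are at least $B^{-1/D}$.*

*(b) If $d\ge2k$ and $B$ is large, there are $T,P$ with $TP\le B$ for which algorithm (3) with $K=k$ has expected excess risk at most $B^{-1/D}$.*

*(c) For any fixed depth and any $T,P$ with $TP\le B$, the last iterate of the original population algorithm has excess risk at least $B^{-1/(D-1)}$, with probability at least $1-\eta$.*

| Number of basis functions $s$ | 5 | 7 | 10 | 20 | 50 |
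|---|---|---|---|---|---|
| Effective dimension with a fixed pool size, $s-1$ | 4 | 6 | 9 | 19 | 49 |
| Effective dimension with the best pool size, $D$ | 2.15 | 2.76 | 3.50 | 5.40 | 9.12 |
| Directions per path, $k$ | 3 | 3 | 4 | 6 | 10 |

*Table 1. Effective dimensions of Type B ensembles with bounded leaves.*

For the value $s=7$ used by Ju and Salibián-Barrera (2021), $D=102/37$. Trees of depth six, with $P\asymp B^{10/17}$ and $T\asymp B^{7/17}$, improve the rate from $B^{-1/6}$ to $B^{-37/102}$.

## 4 Conclusion and future work

We have shown how the number of trees, the pool size and the number of directions per path limit the accuracy of Type B ensembles with bounded leaves. The limit is attained up to logarithms when $d\ge2K$ and $\varepsilon\ge1/T$. This range is enough to determine the best exponent for a fixed pool size and, when $s\ge5$, for a fixed total number of directions.

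Several questions remain. First, Theorem 2 is a population result with exact tree search, so $B$ counts directions and not running time. We do not know whether CART, or boosting without rescaling, attains the same rate. Second, our bounds need not match when the depth is less than $2K$. Third, we have not proved Theorem 1(a) for unbounded leaf values. Finally, Condition 1 excludes curves whose scores lie on a lower-dimensional set, as in the simulation models of Ju and Salibián-Barrera (2021). The exponents may be different there.

# APPENDICES

We use the following consequences of (1). The function $N$ is non-decreasing and equals one for $R\le1/\phi_1$. For $\lambda\ge1$,
$$
N(\lambda R)\le\lambda^{s-1}N(R)\quad\text{for all }R>0,\qquad N(\lambda R)\ge\lambda N(R)\quad\text{for }R\ge1/\phi_1. \tag{5}
$$
In particular, $1\le1/\phi_1\le R_T\le TP$.

## Appendix A: Proof of Theorem 1

Fix a unit vector $\beta$ and a pool. For an ordered $K$-tuple $\theta_1,\dots,\theta_K$ of distinct members, let $\delta_j=\operatorname{dist}(\beta,\operatorname{span}(\theta_1,\dots,\theta_j))$, with $\delta_0=1$. Define
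$$
\kappa(R)=\max\prod_{j=1}^{s-1}[R\,\delta_{j\wedge K}]^{-1},
$$
where the maximum is over all these tuples.

**Lemma 1.** *Fix a smooth, compactly supported function $\chi$. For every leaf $Q$ of a tree in the class defined by the pool, every $R\ge1$ and every $|\omega|\ge1$,*
$$\Big|\int_Q\chi(z)e^{i\omega R\beta\cdot z}\,dz\Big|\le C\,\frac{\kappa(R)}R .$$

*Proof.* Put $\xi=\omega R\beta$. We may assume that $Q$ is a closed polyhedron with non-empty interior. For a face $S$ of $Q$, let $V_S$ be the space of vectors orthogonal to $S$, so that $V_Q=\{0\}$. Call $V_0\subseteq V_1\subseteq\cdots$ a chain if each space is spanned by its predecessor and at most one of the directions that define $Q$.

We claim that for each integer $\ell\ge0$, each face $S$ and each smooth $f$ supported in the support of $\chi$,
$$
\Big|\int_S f e^{i\xi\cdot z}\Big|\le C_\ell\,\|f\|_{C^\ell}\max\prod_{j=0}^{\ell-1}[\operatorname{dist}(\xi,V_j)]^{-1}. \tag{6}
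$$
Here the integral is with respect to surface measure, and the maximum is over chains with $V_0=V_S$.

If $\ell=0$ or $\operatorname{dist}(\xi,V_S)\le1$, the product equals one and the claim is immediate. Otherwise let $\zeta$ be the projection of $\xi$ on $V_S^\perp$, so that $|\zeta|=\operatorname{dist}(\xi,V_S)>1$. The divergence theorem on $S$ gives
$$
\int_S f e^{i\xi\cdot z}=\sum_{S'}\frac{\zeta\cdot\nu_{S'}}{i|\zeta|^2}\int_{S'}f e^{i\xi\cdot z}-\int_S\frac{\zeta\cdot\nabla f}{i|\zeta|^2}\,e^{i\xi\cdot z},
$$
where $S'$ runs over the at most $d$ facets of $S$, with outer unit normals $\nu_{S'}$. Every term gains a factor $1/|\zeta|$, and $V_{S'}$ is spanned by $V_S$ and one defining direction. Thus (6) follows by induction on $\ell$, with constants that do not depend on the directions or the thresholds.

Now take $S=Q$ and $\ell=s$. The factor with $j=0$ is at most $1/R$. List the directions of a chain $V_0,\dots,V_{s-1}$ in order of appearance. There are at most $K$ of them, and we complete the list to a $K$-tuple. Then $V_j\subseteq\operatorname{span}(\theta_1,\dots,\theta_{j\wedge K})$, so the remaining factors have product at most $\kappa(R)$. ∎

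**Lemma 2.** *For $R\ge1$,*
$$E\,\kappa(R)\le C\,\frac{\log^K(3PN(R))}{N(R)}.$$

*Proof.* For a fixed tuple, let $\sigma_i=\delta_i/\delta_{i-1}$. Given $\theta_1,\dots,\theta_{i-1}$, this is the sine of the angle between a fixed vector and a uniform direction in a space of dimension $s-i+1$. Hence the $\sigma_i$ are independent, and $\Pr(\sigma_i\le x)\le Cx^{s-i}$. For $x_i=1/(P\sigma_i^{s-i})$ and $0<a<1$, it follows that
$$
E\,x_i^a\le\frac{CP^{-a}}{1-a}. \tag{7}
$$
Note also that $\phi_j/\delta_j=\prod_{i\le j}x_i^{1/(s-i)}$.

The indices $j\le s-1$ with $R\phi_{j\wedge K}>1$ form an initial segment $1,\dots,m$, possibly empty. Therefore
$$
N(R)\prod_{j=1}^{s-1}[R\delta_{j\wedge K}]^{-1}\le\prod_{j=1}^m\frac{\phi_{j\wedge K}}{\delta_{j\wedge K}}=\prod_{i=1}^Kx_i^{\lambda_i},\qquad\lambda_i=\frac{(m+1-i)_+}{s-i}.
$$
Since $m\le s-1$, we have $1\ge\lambda_1\ge\dots\ge\lambda_K\ge0$. The last product is thus a weighted geometric mean of $1,\ x_1,\ x_1x_2,\dots,\ x_1\cdots x_K$, with weights $1-\lambda_1,\ \lambda_1-\lambda_2,\dots,\ \lambda_K$.

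Let $W$ be the maximum of $x_1\cdots x_j$ over $0\le j\le K$ and over all ordered $j$-tuples. As $\kappa\le1$, we have shown that
$$N(R)\kappa(R)\le\min\{N(R),W\}\le N(R)^{1-a}W^a .$$
There are at most $P^j$ tuples of length $j$, so (7) gives
$$EW^a\le\sum_{j=0}^K\Big(\frac{CP^{1-a}}{1-a}\Big)^j .$$
Taking $1-a=1/\log(3PN(R))$ completes the proof. ∎

*Proof of Theorem 1.* The function $F$ is constant on the cells of a finite hyperplane arrangement. By Condition 2 there is therefore a ball $U$, with centre $z_0$, on which $p\ge c$ and, almost everywhere,
$$F(z)=a_0+a_1\mathbf 1\{\beta\cdot(z-z_0)>0\},\qquad a_1\ne0,\quad|\beta|=1 .$$
Let $\kappa_t$ be the value of $\kappa(R)$ for this $\beta$ and the $t$-th pool.

Choose a smooth $\chi\ge0$ that is supported in $U$, radial about $z_0$, and positive at $z_0$. Choose a non-zero function $v_0$ on $\mathbb R$ whose Fourier transform is smooth, even, non-negative and supported in $1\le|\omega|\le2$. Then $v=-v_0'$ is odd and $\int_0^\infty v=v_0(0)>0$. Our test function is
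$$g(z)=\sqrt R\,\chi(z)\,v\big(R\beta\cdot(z-z_0)\big).$$
It satisfies $\int g=0$, $\int g^2\le C$ and $|g|\le C\sqrt R$.

After a change of variables, dominated convergence shows that $\sqrt R\int gF$ has a non-zero limit as $R\to\infty$. Hence there is a constant $R^*\ge1$ such that, for $R\ge R^*$ and every $G=a+\sum_th_t$,
$$
\frac c{\sqrt R}\le\Big|\int gF\Big|\le C\|F-G\|+\sum_{t=1}^T\Big|\int gh_t\Big|. \tag{8}
$$

Let $Q$ be a leaf of $h_t$. Fourier inversion for $v$ and Lemma 1 give $|\int_Qg|\le C\kappa_t/\sqrt R$. Since $p\ge c$ on $U$, we also have $|\int_Qg|\le C\sqrt R\Pr(Z\in Q)$. The geometric mean of these bounds is $C\{\kappa_t\Pr(Z\in Q)\}^{1/2}$. Summing over at most $2^d$ leaves, we obtain
$$
\Big|\int gh_t\Big|\le C\,\frac{\kappa_t}{\sqrt R}\,\sup|h_t|
\qquad\text{and}\qquad
\Big|\int gh_t\Big|\le C\sqrt{\kappa_t}\,\|h_t\|. \tag{9}
$$

*(a)* Take $R=C_1L^KR_T$, with a constant $C_1\ge\max(3,R^*)$. By (5), $N(R)\ge C_1L^KT$ and $\log(3PN(R))\le CL\log C_1$. Lemma 2 then gives
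$$E\sum_t\kappa_t\le C(\log C_1)^K/C_1 .$$
For $C_1$ large, Markov's inequality and the first bound in (9) show that, with probability at least $1-\eta$, the sum in (8) is at most $c/(2\sqrt R)$ for all ensembles with $|h_t|\le M$. On this event $\|F-G\|^2\ge c/R$, as claimed.

*(b)* Put $\mathcal E_t=\|F-G_t\|^2$, $h_t=G_t-G_{t-1}$ and $\bar{\mathcal E}=T^{-1}\sum_{t<T}\mathcal E_t$. Exact line search with shrinkage gives
$$
\mathcal E_{t-1}-\mathcal E_t=(2/\gamma-1)\|h_t\|^2\ge\|h_t\|^2. \tag{10}
$$
Thus $\mathcal E_T\le\bar{\mathcal E}$ and, by summation by parts, $\sum_{t\le T}t\|h_t\|^2\le T\bar{\mathcal E}$.

Take $R=R^*R_T$. By Lemma 2 and Markov's inequality, $\sum_t\kappa_t/t\le CL^{K+1}/T$ with probability at least $1-\eta$. On this event (8), (9) and the Cauchy–Schwarz inequality yield
$$
\frac c{\sqrt R}\le C\sqrt{\mathcal E_T}+C\Big(\sum_t\frac{\kappa_t}t\Big)^{1/2}\Big(\sum_tt\|h_t\|^2\Big)^{1/2}\le C\big(L^{K+1}\bar{\mathcal E}\big)^{1/2}.
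$$
Squaring proves (b). ∎

## Appendix B: Proof of Theorem 2

We first approximate $F$ by a mixture of smooth single-index functions. We then move each direction into the span of $K$ members of the pool, and write the resulting function as the mean of a random box.

We use the convention $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$. Let $\mathcal U$ be the set of real functions $u$ on $\mathbb R$ such that $\hat u$ is twice continuously differentiable, is supported in $[-1,1]$, and satisfies $|\hat u|,|\hat u'|,|\hat u''|\le1$. These functions satisfy $|u(x)|\le C[x]^{-2}$.

For $R\ge2$, the symbol $\lesssim$ hides a factor $C\log^C(2R)$.

**Lemma 3.** *For $R\ge2$ there are a number $0<A\lesssim1$ and a random triple $(u,\xi_0,b)\in\mathcal U\times\mathbb R^s\times\mathbb R$, with $|\xi_0|\le CR$, such that $\tilde F(z)=A\,E\,u(\xi_0\cdot z-b)$ satisfies $\|F-\tilde F\|^2\le C/R$.*

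*Proof.* Let $\Phi(x)$ be the integral over $(-\infty,x]$ of a real, even Schwartz function whose Fourier transform is compactly supported and equals one near zero. Then $\Phi(0)=1/2$. The function $\Delta(x)=\Phi(x)-\Phi(x/2)$ has a smooth Fourier transform with compact support away from zero.

For $J=\lceil\log_2R\rceil$, let
$$
H_J(x)=\frac12+\sum_{j=-J+1}^J\Delta(2^jx)=\frac12+\Phi(2^Jx)-\Phi(2^{-J}x).
$$
This function is bounded uniformly in $J$, and
$$|H_J(x)-\mathbf 1\{x>0\}|\le C[Rx]^{-1}+C|x|/R .$$
Almost everywhere, $F$ is a fixed linear combination of products of indicators $\mathbf 1\{\ell(z)>0\}$, with $\ell$ affine and non-constant. Let $\tilde F$ be obtained by replacing each indicator by $H_J(\ell(z))$. Condition 1 gives $\|F-\tilde F\|^2\le C/R$.

Expanding the products writes $\tilde F$ as a sum of at most $CJ^C$ terms with bounded coefficients. Each term is a constant or has the form
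$$\Psi_m(2^{j_1}\ell_1(z),\dots,2^{j_m}\ell_m(z)),\qquad\Psi_m(y)=\prod_{i=1}^m\Delta(y_i),$$
with $m\le C$. Fourier inversion in polar coordinates gives
$$
\Psi_m(y)=\int_{S^{m-1}}u_\nu(\nu\cdot y)\,d\nu,\qquad u_\nu(x)=(2\pi)^{-m}\operatorname{Re}\int_0^\infty\hat\Psi_m(r\nu)\,r^{m-1}e^{irx}\,dr .
$$
The transforms $\hat u_\nu$ are smooth, uniformly in $\nu$, and are supported in a fixed compact set. After a fixed dilation and scaling, all the $u_\nu$ therefore belong to $\mathcal U$. Their arguments are affine in $z$, with slopes of norm at most $CR$. Constants are represented by taking $\xi_0=0$. Since $\mathcal U=-\mathcal U$, normalizing the total mass proves the lemma. ∎

The next lemma selects directions in the manner of orthogonal matching pursuit (Pati et al., 1993).

**Lemma 4.** *For each $\xi\ne0$ there is an event $\Omega_\xi$, determined by the pool and of probability $\pi_\xi>0$, on which one can choose members $\theta_1,\dots,\theta_K$ and a vector $\xi'=\sum_ja_j\theta_j$ with*
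$$
|\xi'|=|\xi|,\qquad|\xi'-\xi|\le2,\qquad\prod_{j=1}^K[a_j]\le C\,\pi_\xi\,[\xi]\,N(|\xi|). \tag{11}
$$
*Moreover, for every integrable $f$ on $\mathbb R^s$,*
$$
\int\pi_\xi^{-1}E\{\mathbf 1_{\Omega_\xi}f(\xi')\}\,d\xi=\int f(\xi)\,d\xi. \tag{12}
$$

*Proof.* Put $r=|\xi|$ and $\mu=[r\phi_K]$. Let
$$q_1=P^{-1/(s-1)}/\mu,\qquad q_j=P^{-1/(s-j)}\quad(2\le j\le K).$$
Fix $K$ disjoint groups of $\lfloor P/K\rfloor$ members of the pool.

At step $j$, let $V_{j-1}$ be the span of the earlier choices. Choose the first member of group $j$ whose projection on $V_{j-1}^\perp$ has length at least $1/2$ and makes an angle of sine at most $q_j$ with the projection of $\xi$. Let $\Omega_\xi$ be the event that all $K$ steps succeed.

The length and the direction of a projected candidate are independent. Given the past, each candidate therefore qualifies with probability at least $cq_j^{s-j}$, and step $j$ succeeds with probability at least $c\min(1,Pq_j^{s-j})$. Consequently
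$$\pi_\xi\ge c\,\mu^{-(s-1)} .$$

On $\Omega_\xi$ we have $\operatorname{dist}(\xi,V_j)\le r\phi_j/\mu$ for $1\le j\le K$. In particular, $\operatorname{dist}(\xi,V_K)\le1$. The projection of $\xi$ on $V_K$ is non-zero because $q_1<1$. Rescaling it to length $r$ gives a vector $\xi'$ with $|\xi'-\xi|\le2$.

In their Gram–Schmidt basis, the $\theta_j$ form a triangular matrix with entries at most one in absolute value and diagonal entries at least $1/2$. Back substitution gives
$$|a_j|\le C\operatorname{dist}(\xi',V_{j-1})\le C[\operatorname{dist}(\xi,V_{j-1})].$$
It follows that
$$
\prod_{j=1}^K[a_j]\le C[r]\prod_{j=1}^{K-1}[r\phi_j/\mu]=C[r]\,N(r)\,\mu^{-(s-1)},
$$
where the equality follows from (1) by considering $\mu=1$ and $\mu>1$ separately. This proves (11).

The rule commutes with orthogonal maps, and the law of the pool is invariant under them. Hence $\pi_\xi$ depends only on $r$. Also, if $\xi$ is uniform on the sphere of radius $r$ and independent of the pool, then $\xi'$ is uniform on that sphere conditionally on success. Integration in polar coordinates gives (12). ∎

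**Lemma 5.** *For $R\ge2$ there is a random tree $h$, determined by one pool and independent auxiliary variables, that uses at most $K$ directions of the pool, has depth at most $2K$, and satisfies*
$$
\sup|h|\lesssim N(R),\qquad E\|h\|^2\lesssim1+\frac{N(R)}R,\qquad\|F-Eh\|^2\lesssim\frac1R .
$$

*Proof.* By Condition 1 we can choose $1\le\rho\lesssim1$ with $\Pr(|Z|>\rho)\le R^{-2s}$.

*Step 1: a random box.* Fix $u\in\mathcal U$, $b\in\mathbb R$ and a successful outcome of Lemma 4. Write $a=(a_1,\dots,a_K)$ and $\Pi=\prod_j[a_j]$. For $y\in\mathbb R^K$, let
$$Q_y=\big\{z:\ |\theta_j\cdot z-y_j|\le1/(2[a_j])\text{ for }j=1,\dots,K\big\}.$$
Up to a null set, any multiple of $\mathbf 1_{Q_y}$ is a tree of depth $2K$.

Let $u^*$ be the real function with Fourier transform
$$\hat u(\omega)\Big/\prod_j\operatorname{sinc}\big(\omega a_j/(2[a_j])\big),$$
where $\operatorname{sinc}x=(\sin x)/x$. On the support of $\hat u$, the arguments of sinc are at most $1/2$ in absolute value. This transform therefore has two bounded derivatives, and $|u^*(x)|\le C[x]^{-2}$. Averaging $u^*(a\cdot y-b)$ over the $y$ with $z\in Q_y$ cancels the sinc factors, so
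$$
u(\xi'\cdot z-b)=\Pi\int u^*(a\cdot y-b)\,\mathbf 1_{Q_y}(z)\,dy. \tag{13}
$$

If $|z|\le\rho$, only points of the cube $I=[-2\rho,2\rho]^K$ contribute to (13). Define
$$n=\Pi\int_I|u^*(a\cdot y-b)|\,dy .$$
Integrate first in the coordinate with the largest $|a_j|$, which is at least $|\xi|/K$. Together with (11), this gives
$$
n\lesssim\Pi/[\xi]\le C\pi_\xi N(|\xi|). \tag{14}
$$
Draw $y\in I$ with density proportional to $|u^*(a\cdot y-b)|$, and put
$$h_0=n\,\operatorname{sign}\{u^*(a\cdot y-b)\}\,\mathbf 1_{Q_y},$$
with $h_0=0$ if $n=0$. By (13), $E_yh_0(z)=u(\xi'\cdot z-b)$ for $|z|\le\rho$.

When $z\in Q_y$ we have $|a\cdot y-\xi'\cdot z|\le K/2$. Hence, for every $z$,
$$E_yh_0(z)^2=n\,E_y|h_0(z)|\le Cn\,[\xi'\cdot z-b]^{-2}.$$
The projections of $Z$ have bounded densities, so
$$
E_y\|h_0\|^2\le Cn/[\xi]. \tag{15}
$$

*Step 2: correcting for the change of direction.* Choose a real Schwartz function $w$ on $\mathbb R^s$ with $\hat w=1$ on the unit ball, and let $w_\rho(\zeta)=\rho^sw(\rho\zeta)$. Since $\hat u$ is supported in $[-1,1]$, Fourier inversion gives
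$$
u(\xi_0\cdot z-b)=\int w_\rho(\xi-\xi_0)\,u(\xi\cdot z-b)\,d\xi,\qquad|z|\le\rho. \tag{16}
$$

Draw $(u,\xi_0,b)$ as in Lemma 3, and choose a constant multiple $R'$ of $R$ such that $|\xi_0|+R\le R'$ always. Restricting the integral in (16) to $|\xi|\le R'$ changes it by at most $C/R$. Next draw $\xi$, independently of the pool, from the density $q(\xi)\propto[\xi-\xi_0]^{-s-1}$.

If $|\xi|>R'$ or $\Omega_\xi$ fails, set $h=0$. Otherwise construct $h_0$ as in Step 1 and set
$$
h=\frac{A\,w_\rho(\xi'-\xi_0)}{\pi_\xi\,q(\xi)}\;h_0 .
$$
Because $|\xi'-\xi|\le2$, we have $|w_\rho(\xi'-\xi_0)|\lesssim q(\xi)$. Thus (14) and (5) give $\sup|h|\lesssim N(R')\le CN(R)$.

Conditionally on $(u,\xi_0,b,\xi)$, with $|\xi|\le R'$, the bounds (14) and (15) show that the mean of $\|h\|^2$ is
$$
\lesssim\pi_\xi\cdot\pi_\xi^{-2}\cdot\frac{\pi_\xi N(|\xi|)}{[\xi]}=\frac{N(|\xi|)}{[\xi]}\le1+\frac{N(R')}{R'} .
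$$
The last inequality holds because $N(r)=1$ for $r\le1/\phi_1$, and $N(r)/r$ is non-decreasing beyond that point. With (5), this proves the second claim.

Finally, apply (12) to
$$f(\zeta)=\mathbf 1\{|\zeta|\le R'\}\,w_\rho(\zeta-\xi_0)\,u(\zeta\cdot z-b),$$
recalling that $|\xi'|=|\xi|$. By (16), $|Eh(z)-\tilde F(z)|\lesssim1/R$ for $|z|\le\rho$. On the set $|z|>\rho$, which has probability at most $R^{-2s}$, we have $|F-Eh|\lesssim N(R)\le R^{s-1}$. The third claim now follows from Lemma 3. ∎

*Proof of Theorem 2.* Let $\Lambda=CL^C\ge1$ bound the factors hidden in Lemma 5 for all $2\le R\le TP$, and take $R=R_T/(\Lambda L)$.

The choice $h=0$ is allowed in (3), so induction shows that $\|F-G_t\|\le\|F\|$ for all $t$. If $R<2$ or $T<\Lambda L$, then $\Lambda L(\varepsilon+1/T)\ge1/2$, and this bound suffices.

Otherwise (5) gives $N(R)\le T/(\Lambda L)$, and hence $\alpha\Lambda N(R)\le1$. Let $h$ be the tree of Lemma 5 for the $t$-th pool. Then $\alpha h$ is allowed in (3), and it is independent of $G_{t-1}$. Conditionally on the earlier pools,
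$$
\begin{aligned}
E\|F-G_t\|^2&\le E\|F-(1-\alpha)G_{t-1}-\alpha h\|^2\\
&\le\|(1-\alpha)(F-G_{t-1})+\alpha(F-Eh)\|^2+\alpha^2E\|h\|^2\\
&\le(1-\alpha)\|F-G_{t-1}\|^2+\alpha\|F-Eh\|^2+\alpha^2E\|h\|^2 .
\end{aligned}
$$
Iterating and using $(1-\alpha)^T\le1/T$, we obtain
$$
E\|F-G_T\|^2\le\frac{\|F\|^2}T+\frac\Lambda R+\alpha\Lambda\Big(1+\frac{N(R)}R\Big)\le\frac{\|F\|^2+\Lambda L}T+(\Lambda+1)\Lambda L\,\varepsilon .
$$
This is the required bound. ∎

## Appendix C: Proof of Corollary 2

The left side of (4) is continuous and increasing in $D>0$. Since $s\ge5$, it is less than one at $D=2$ and greater than one at $D=s-1$. Hence $2<D<s-1$ and $3\le k\le s-1$.

The sum $S=\sum_j(D-j+1)_+$ satisfies
$$\tfrac12D(D+1)\le S\le\tfrac12\big(D+\tfrac12\big)^2 .$$
The denominators of the non-zero terms in (4) lie between $s-D-1$ and $s-1$, so $s-D-1\le S\le s-1$. It follows that $(D+\frac12)^2\le2s\le(D+\frac32)^2$, which gives the stated bounds on $D$.

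Take $K=s-1$ and put $\phi_0=1$. For $R$ between $1/\phi_{j-1}$ and $1/\phi_j$, the function $\log N(R)$ has slope $j-1$ in $\log R$. This interval has logarithmic length $(\log P)/(s-j)$. Beyond $1/\phi_{s-1}$ the slope is $s-1>D$. Therefore, for $R\ge1$,
$$
\log\frac{R^D}{N(R)}\le\sum_{j=1}^{s-1}(D-j+1)_+\frac{\log P}{s-j}=\log P, \tag{17}
$$
with equality at $R=1/\phi_k$.

*(a)* By (17), $R_T^D\le PN(R_T)=PT\le B$. Hence $\varepsilon\ge B^{-1/D}$.

*(b)* Let $H=\sum_{j\le k}1/(s-j)$, and take
$$P=\lfloor B^{1/(DH)}\rfloor,\qquad T=\lfloor B/P\rfloor,\qquad R=1/\phi_k=P^H .$$
The value $N(R)$ is the same for $K=k$ as for $K=s-1$. Equality in (17) gives $N(R)=R^D/P\le B/P\le2T$. By (5), $R_T\ge R/2\ge cB^{1/D}$.

Since $k\ge3$,
$$\log\frac{N(R)}R=\log P\sum_{j=1}^k\frac{j-2}{s-j}\ge0,$$
so $T\ge R/2$ as well. Both terms in Theorem 2 are thus at most $CB^{-1/D}$, up to logarithms.

*(c)* Take $K=s-1$ and $R=(C_2B\log^K(3B))^{1/(D-1)}$, with a large constant $C_2$. By (17), $N(R)\ge C_2RT\log^K(3B)$. Since $N(R)\le R^{s-1}$, we also have $\log(3PN(R))\le C\log(3B)\log C_2$. Lemma 2 and Markov's inequality give
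$$\sum_t\kappa_t\le\frac{C(\log C_2)^K}{C_2R}$$
with probability at least $1-\eta$.

By (10), $\sum_t\|h_t\|^2\le\mathcal E_0\le\|F\|^2$. For $C_2$ large, the second bound in (9) and the Cauchy–Schwarz inequality therefore make the sum in (8) at most $c/(2\sqrt R)$. Hence $\|F-G_T\|^2\ge c/R$, which proves (c). ∎
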